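\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The Final Rank in a Symmetric Tournament\\ is a Sum of Independent Coin Tosses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a competition, the final rank attached to a given score is one plus the number of participants who did better. The scores are correlated, and the distribution of this number is rarely known explicitly. We consider tournaments made of independent win-or-lose games, whose schedule and odds are symmetric in a group of participants. We prove that the number of members of the group with at least $j$ points is distributed exactly as a sum of independent Bernoulli variables. This remains true when the scores of any of the other participants are prescribed. For equally worthy boats, the result applies to round robins and to regattas scored by the $j$-th best rank, such as the median rank, whatever the numbers of boats and races. For regattas scored by the sum of the ranks, we prove the same property for the number of boats below any fixed score, provided that the number of races exceeds a bound depending on the number of boats.
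\end{abstract}

\section{Introduction}

A crew which knows its score at the end of a regatta would like to know its final rank. Desbois, Ouvry and Polychronakos \cite{DOP} studied this question for equally worthy boats, in order to explain why a score slightly worse than average leads to a much worse rank. They solved the case of two races, with and without the worst result dropped. For infinitely many races they expressed the rank distribution as an average of binomial laws with a \emph{complex} success probability. They left open the case of an arbitrary number of races.

The two-race solutions share a strong property. At the middle score the rank probabilities are proportional to the Eulerian numbers \cite{O}. At a general score they are proportional to the hit numbers of a Ferrers board, whose generating polynomial has only real zeros \cite{HOW}. The hypergeometric law of the variant also has a real-rooted generating polynomial. In probabilistic terms, the number of boats ahead is distributed as the number of heads among \emph{independent} biased coins. Such a representation gives unimodality, tail bounds and gaussian approximations from the mean and the variance alone. It is thus a good substitute for an explicit solution, and one may ask whether it survives when no explicit solution is available.

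Our main result, Theorem \ref{main}, establishes it for every symmetric tournament of independent games, even after conditioning on the scores of other participants. It covers round robins and regattas scored by the $j$-th best rank, for all numbers of equally worthy boats and of races. Regattas scored by the sum of the ranks fall outside this theorem. We treat them separately in Theorem \ref{sum}, which holds for all scores but requires the number of races to be large in terms of the number of boats.

The closest earlier result is that of Vatutin and Mikhailov \cite{VM}, who proved real-rootedness for the number of points missed by independent uniform random subsets of given sizes. In our language this is scoring by the best rank, $j=1$. For general thresholds, the negative lattice inequality of Kahn and Neiman for competing urns \cite[Corollary 5]{KN} yields the weaker property of ultra log-concavity. The gaussian many-race law at the middle score is also known to be ultra log-concave \cite{CKNTW}. Limit laws for the extreme scores of a round robin can be found in \cite{M}.

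Our proof couples two inductions. The first adds noise to the scores until they become independent, while holding the argument of an auxiliary polynomial constant. The second deletes games one at a time. This second step is in the spirit of the proof of the Heilmann--Lieb theorem \cite{HL} and of the averaging arguments for urns in \cite{DR,KN}.

\section{Basic setup}

As in \cite{DOP}, there are $n_b$ boats and $n_r$ races or rounds. A virtual boat, specified only by its score $n_t$, has final rank $m=1+N$, where $N$ is the number of boats with a strictly better score. Brackets denote expectations, and $\cN$ is the standard normal distribution function. We say that $N$ is a \emph{sum of independent coin tosses} if
\be\label{coins}
\langle z^N\rangle=\prod_k(1-p_k+p_kz)
\ee
for some \emph{biases} $p_k\in[0,1]$.

As an illustration, let four equally worthy boats meet once in pairs. Among the $64$ outcomes, the number $N$ of boats with at least two wins equals $1$, $2$ and $3$ in $8$, $48$ and $8$ cases respectively. Hence $\langle z^N\rangle=z(1+6z+z^2)/8$, which is (\ref{coins}) with biases $0$, $(2\pm\sqrt2)/4$ and $1$. The coins do not correspond to individual boats: the boats are identical and correlated, whereas the coins are different and independent.

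The general model is as follows. The players consist of a \emph{fleet} of boats $1,\dots,n$ and of finitely many \emph{marked} players. They take part in finitely many independent games of two kinds.
\begin{itemize}
\item In a game between two players, exactly one of them wins a point.
\item In a solo game, the single player either wins a point or does not.
\end{itemize}
Each game has its own winning probability in $(0,1)$, and the same players may meet several times. We call this a \emph{symmetric tournament} if the list of games, with their probabilities, is invariant under all permutations of the fleet.

Let $X_v$ be the number of points of player $v$. Each marked player $v$ is assigned an integer \emph{quota} $c_v$, and $\cE$ denotes the event that $X_v=c_v$ for all marked $v$. Outside opponents whose scores are not prescribed need not be listed, since games against them are solo games. For a fixed integer $j$ we set
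\be
\xi_i=\one[X_i\ge j],\qquad N=\xi_1+\dots+\xi_n .
\ee

\begin{theorem}\label{main}
Consider a symmetric tournament with $\Pr(\cE)>0$.

(i) Conditionally on $\cE$, the variable $N$ is a sum of $n$ independent coin tosses, with biases $p_1\le\dots\le p_n$.

(ii) If one quota is lowered by one and $\cE$ still has positive probability, the new biases satisfy
\be
p_1\le p_1'\le p_2\le p_2'\le\dots\le p_n\le p_n' .
\ee
\end{theorem}

The symmetry cannot be omitted. Suppose that, in each of three races, one boat wins with probability $1/2$ and the others share the remaining probability equally. Each race can be modeled by a marked player who meets every boat once, with suitable odds, and has quota $n-1$. As $n\to\infty$, the generating function of the number of boats with a win tends to $z(1+3z+4z^2)/8$, which has non-real zeros. Failures of this type for unequal urns were already noted by Kahn and Neiman, see \cite{KN}.

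We recall what (\ref{coins}) implies for the rank; see \cite{P} for a survey. Its distribution is log-concave, and a most probable rank is within $1$ of $\langle m\rangle$. If its standard deviation $\Delta m$ is positive, the Berry--Esseen and Bernstein inequalities give, for all real $x$ and all $y>0$,
\begin{align}
\big|\Pr(m\le\langle m\rangle+x\,\Delta m)-\cN(x)\big|&\le\frac1{\Delta m},\label{BE}\\
\Pr\big(|m-\langle m\rangle|\ge y\big)&\le2\exp\left[-\frac{y^2}{2(\Delta m)^2+2y/3}\right].\label{Bern}
\end{align}
Moreover, since the $\xi_i$ are exchangeable, Theorem \ref{main} implies that their conditional joint law is strongly Rayleigh in the sense of \cite{BBL}.

\section{Symmetric tournaments of any size}

\subsection{Sketch and basic properties}

It is convenient to replace the generating function by
\be\label{F}
F(w)=\Big\langle\one_{\cE}\prod_{i=1}^n(w-\xi_i)\Big\rangle .
\ee
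This polynomial either vanishes identically or has degree $n$ and leading coefficient $\Pr(\cE)>0$. In the latter case it has no real zeros outside $[0,1]$. The substitution $w=1/(1-z)$ shows that Theorem \ref{main}(i) holds exactly when $F$ is real-rooted, the zeros being the biases.

We shall also need
\be
F_d(w)=\Big\langle\one_{\cE}\,\one[X_n=d]\prod_{i=1}^{n-1}(w-\xi_i)\Big\rangle .
\ee
This is the polynomial (\ref{F}) of a symmetric tournament with a fleet of $n-1$ boats, in which boat $n$ has been marked and given quota $d$. Marking also boat $n-1$, with quota $d'$, defines $F_{d,d'}$.

Let $f$ be a real-rooted polynomial with positive leading coefficient and zeros $\alpha_k$. For $\im w>0$ we define its \emph{phase} by
\be
\theta(f)=\sum_k\arg(w-\alpha_k),\qquad 0<\arg(w-\alpha_k)<\pi .
\ee
It is a determination of $\arg f(w)$, harmonic in $w$ and continuous in $f$ at fixed degree. Positive constants have phase $0$. Unless $w$ is specified, inequalities between phases are meant for all $w$ in the upper half-plane.

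We prove the following statements by induction on $n$, for all symmetric tournaments with a fleet of $n$ boats, all quotas and all $j$.
\begin{itemize}
\item[$(A_n)$] If $F\ne0$, then $F$ is real-rooted. If moreover $n\ge1$, $d\in\{j-1,j\}$ and $F_d\ne0$, then
\be\label{A}
0\le\theta(F)-\theta(F_d)\le\pi .
\ee
\item[$(B_n)$] If $G$ is obtained from $F$ by lowering one quota by one, and both are nonzero, then
\be\label{B}
0\le\theta(G)-\theta(F)\le\pi .
\ee
\end{itemize}
Both statements are trivial for $n=0$, and $(A_1)$ is immediate. In Section \ref{secA} we deduce $(A_n)$ from the statements for $n-1$. In Section \ref{secB} we then deduce $(B_n)$.

The inequalities in (\ref{A}) are automatically strict. Indeed, the difference of phases is harmonic and tends to $\pi/2$ as $w\to\ii\infty$, so the maximum principle applies.

\medskip\noindent\textbf{Noise.} We shall sometimes add to the points of certain players independent copies of
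\be\label{noise}
Y=Y_+-Y_- ,
\ee
where $Y_+$ and $Y_-$ are independent Poisson variables with means $a,b>0$. All boats of the fleet are treated alike. To approximate this noise, give the player $M$ extra solo games with winning probability $a/M$ and $M$ with winning probability $1-b/M$. Raise its quota by $M$, or raise $j$ by $M$ in the case of the fleet. As $M\to\infty$ the polynomials converge to those of the noisy tournament. Hence $(A_n)$ and $(B_n)$, once established, also hold with noise. Conversely, statements with noise imply those without it on letting $a,b\to0$.

\begin{lemma}\label{segment}
Let $f$ and $g$ have the same degree and positive leading coefficients. Suppose that $(1-t)f+tg$ is real-rooted for $0\le t\le1$. Then $|\theta(f)-\theta(g)|<\pi$, and $\theta(f+g)$ lies between $\theta(f)$ and $\theta(g)$.
\end{lemma}

\begin{proof}
The segment from $f(w)$ to $g(w)$ avoids the origin, and $\theta((1-t)f+tg)$ is a continuous argument along it. Along such a segment the argument is monotone and changes by less than $\pi$.
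\end{proof}

Call a game \emph{external} if no boat of the fleet takes part in it. Once $(A_n)$ is known, Lemma \ref{segment} applies to the following pairs, whenever both members are nonzero.
\begin{itemize}
\item[(a)] The two parts into which $F$ splits according to the outcome of an external game. Changing the probability of this game produces all their positive combinations, up to a constant factor.
\item[(b)] The polynomials $F$ and $G$ of $(B_n)$. Giving the player concerned an extra solo game with winning probability $t$ turns $F$ into $(1-t)F+tG$.
\end{itemize}

\subsection{Recursion on the number of boats}\label{secA}

Let $n\ge2$, assume $(A_{n-1})$ and $(B_{n-1})$, and suppose that $\Pr(\cE)>0$. Add the noise (\ref{noise}) to each of the $n$ boats. All the polynomials $F_d$ and $F_{d,d'}$ are then nonzero, and they depend smoothly on $a,b>0$.

Increasing $a$ adds a point to each boat at unit rate, and increasing $b$ removes one. The indicator $\xi_i$ changes only when $X_i$ moves between $j-1$ and $j$. By the symmetry of the fleet,
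\be\label{dF}
\partial_aF=-nF_{j-1},\qquad \partial_bF=nF_j ,
\ee
and likewise
\begin{align}
\partial_aF_d&=F_{d-1}-F_d-(n-1)F_{d,j-1},\\
\partial_bF_d&=F_{d+1}-F_d+(n-1)F_{d,j}.
\end{align}

Fix $w$ with $\im w>0$ and $d\in\{j-1,j\}$. Let $\vartheta(a,b)$ be the phase of $F_d$ at $w$. It is a continuous argument of a smooth nonvanishing function, so it is smooth, and
\begin{align}
\partial_a\vartheta&=\im\frac{F_{d-1}}{F_d}-(n-1)\im\frac{F_{d,j-1}}{F_d}>0,\\
\partial_b\vartheta&=\im\frac{F_{d+1}}{F_d}+(n-1)\im\frac{F_{d,j}}{F_d}<0.
\end{align}
In each line, the sign of the first term comes from $(B_{n-1})$. The sign of the second comes from the strict form of $(A_{n-1})$.

We can therefore increase both noises while keeping $\vartheta$ fixed. Starting from any $a,b>0$, solve
\be
\dot a=\frac{-\partial_b\vartheta}{\partial_a\vartheta-\partial_b\vartheta},\qquad
\dot b=\frac{\partial_a\vartheta}{\partial_a\vartheta-\partial_b\vartheta}.
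\ee
The two velocities are positive and add up to $1$. The solution thus exists for all positive times, $a+b\to\infty$, and $\vartheta$ is constant along it.

Consider $I=\im\big(e^{-\ii\vartheta}F(w)\big)$ on this curve. For either choice of $d$, statement $(B_{n-1})$ gives
\be
\vartheta-\pi\le\theta(F_j)\le\vartheta\le\theta(F_{j-1})\le\vartheta+\pi .
\ee
It follows from (\ref{dF}) that
\be\label{mono}
\dot I=-n\dot a\,\im\big(e^{-\ii\vartheta}F_{j-1}\big)+n\dot b\,\im\big(e^{-\ii\vartheta}F_j\big)\le0 .
\ee

It remains to estimate $I$ at large times. Let $x_i$ be the number of points of boat $i$ before the noise is added, and let $q(x)=\Pr(x+Y\ge j)$. Averaging over the noise first, we have
\begin{align}
F&=\Big\langle\one_{\cE}\prod_{i=1}^n\big(w-q(x_i)\big)\Big\rangle,\\
F_d&=\Big\langle\one_{\cE}\Pr(Y=d-x_n\mid x_n)\prod_{i=1}^{n-1}\big(w-q(x_i)\big)\Big\rangle .
\end{align}
As $a+b\to\infty$, the largest atom of $Y$ tends to zero. The $x_i$ are bounded by the number of games, so $q(x_i)=q(0)+o(1)$ uniformly over the outcomes. The weights in both averages are nonnegative. Writing $u=w-q(0)$, we obtain
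\be
F=\Pr(\cE)\big(u^n+o(1)\big),\qquad F_d=\Pr(\cE,\,X_n=d)\big(u^{n-1}+o(1)\big).
\ee
The number $u$ is bounded and $|u|\ge\im u=\im w$. Hence $e^{\ii\vartheta}=(u/|u|)^{n-1}+o(1)$ and
\be
I=\Pr(\cE)\,|u|^{n-1}\im w+o(1).
\ee
By (\ref{mono}), the value of $I$ at the starting point satisfies
\be
\im\big(e^{-\ii\theta(F_d)}F(w)\big)\ge\Pr(\cE)\,(\im w)^n>0 .
\ee

This holds for every $w$ in the upper half-plane. Consequently the real polynomial $F$ has only real zeros, and $\sin(\theta(F)-\theta(F_d))>0$. The difference of phases is continuous and tends to $\pi/2$ at $\ii\infty$, so it stays in $(0,\pi)$. Letting $a,b\to0$ proves $(A_n)$.

\subsection{Recursion on the number of games}\label{secB}

Let $F$ and $G$ correspond to the quotas $c$ and $c-1$ of a marked player $v$. For a game $e$ played by $v$, write $F^e$ for the part of $F$ in which $v$ wins $e$. Write $G^e$ for the part of $G$ in which $v$ does not win $e$.

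\begin{lemma}\label{delete}
Assume $(A_n)$. Let $e$ be an external game of $v$, and suppose that (\ref{B}) holds, for all quotas, in the tournament with $e$ deleted. Then
\be
\theta(F)\le\theta(G^e),\qquad\theta(F^e)\le\theta(G),
\ee
whenever the two polynomials compared are nonzero. The tournament may be noisy.
\end{lemma}

\begin{proof}
Let $v$ win $e$ with probability $\gamma$, and let its opponent have quota $c'$. Denote by $Z(\cdot,\cdot)$ the polynomial of the tournament without $e$, as a function of these two quotas. For a solo game, ignore the second argument. Then
\begin{align}
F&=\gamma Z(c-1,c')+(1-\gamma)Z(c,c'-1),\\
G&=\gamma Z(c-2,c')+(1-\gamma)Z(c-1,c'-1).
\end{align}
Here $F^e$ is the first term of $F$, and $G^e$ is the second term of $G$. By hypothesis, each nonzero term of $F$ has phase at most $\theta(G^e)$, and each nonzero term of $G$ has phase at least $\theta(F^e)$. Lemma \ref{segment}, in case (a), transfers these bounds to the sums.
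\end{proof}

We now prove $(B_n)$ for $n\ge1$, assuming $(A_n)$, $(A_{n-1})$ and $(B_{n-1})$. By case (b) of Lemma \ref{segment}, it is enough to show that $\theta(F)\le\theta(G)$.

\medskip\noindent\textbf{Reduction to one bundle per player.} By symmetry, the games of a marked player against the fleet split into \emph{bundles}. A bundle consists of one game against each boat, all with the same probability. We may assume that each marked player has at most one bundle, for the following reason.

Hand over a bundle of a marked player $v$ to a new marked player $v'$ with quota $M\ge n$. Add $2M$ fair games between $v$ and $v'$, and raise the quota of $v$ by $M$. If $v'$ wins $k$ games of the bundle, it meets its quota with probability $4^{-M}\binom{2M}{M-k}$. When it does, $v$ collects $M+k$ points from the new games, so the original constraint on $v$ is restored. Since $\binom{2M}{M-k}/\binom{2M}{M}\to1$, the new polynomials converge to the original ones after multiplication by a positive constant. Doing this for every bundle gives the reduction.

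For tournaments with at most one bundle per marked player, we use induction on the number of external games. The argument below includes the case where there are none. We add noise to the fleet, and remove it at the end. The induction hypothesis applies with this noise, because its approximation adds no external games.

\medskip\noindent\textbf{A linear relation.} Let $v$ play $D$ games in all. Since $F$ and $G$ are nonzero, $1\le c\le D$. Counting the wins and the losses of $v$ gives
\be\label{count}
\sum_eF^e=cF,\qquad\sum_eG^e=(D-c+1)G .
\ee
Suppose that $v$ has a bundle, in which it wins each game with probability $\gamma$, and put $\kappa=(1-\gamma)/\gamma$. Let $e_0$ be its game against boat $n$. Define
\be
R=\Big\langle\one_{\cE'}\,\one[X_n'=j-1]\prod_{i=1}^{n-1}(w-\xi_i)\Big\rangle ,
\ee
where primes mean that $e_0$ is not counted and that $v$ has quota $c-1$. Reversing the outcome of $e_0$ changes $\xi_n$ exactly when $X_n'=j-1$. Therefore
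\be
G^{e_0}=\kappa F^{e_0}-(1-\gamma)R .
\ee
By symmetry, the same relation holds for all $n$ games of the bundle. Summing these relations and using (\ref{count}), we find
\be\label{key}
(D-c+1)G+\kappa\sum_{e\ \mathrm{ext}}F^e+n(1-\gamma)R=\kappa cF+\sum_{e\ \mathrm{ext}}G^e ,
\ee
where the sums run over the external games of $v$. If $v$ has no bundle, (\ref{key}) holds with $\kappa=1$ and the term in $R$ omitted.

\medskip\noindent\textbf{The phases of the terms.} Zero terms of (\ref{key}) can be ignored. For an external game $e$, the induction hypothesis allows us to use Lemma \ref{delete}. Together with case (a) of Lemma \ref{segment}, it gives
\be\label{ph1}
\theta(F)-\pi<\theta(F^e)\le\theta(G),\qquad
\theta(F)\le\theta(G^e)<\theta(G)+\pi .
\ee

To treat $R$, mark boat $n$. The game $e_0$ becomes external, and
\be
(G_j)^{e_0}=(1-\gamma)R,\qquad(F_{j-1})^{e_0}=\gamma R .
\ee
The noise ensures that $F_j$ and $G_{j-1}$ are nonzero. Lemma \ref{delete} for a fleet of $n-1$ boats yields $\theta(F_j)\le\theta(R)\le\theta(G_{j-1})$. By $(A_n)$, it follows that
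\be\label{ph2}
\theta(F)-\pi\le\theta(R)\le\theta(G).
\ee

Suppose now that $\theta(G)<\theta(F)$ at some point $w$, and choose $\psi$ strictly between these values. They differ by less than $\pi$, by case (b) of Lemma \ref{segment}. In view of (\ref{ph1}) and (\ref{ph2}), every term on the left of (\ref{key}) has phase in $(\psi-\pi,\psi)$. Every term on the right has phase in $(\psi,\psi+\pi)$. After multiplication by $e^{-\ii\psi}$, the left side has negative imaginary part and the right side has positive imaginary part. This contradiction proves $(B_n)$.

\medskip
The induction is complete, and $(A_n)$ gives Theorem \ref{main}(i). For part (ii), let $w$ tend to a real point $x$ which is not a zero of $FG$. Each phase tends to $\pi$ times the number of zeros larger than $x$. By (\ref{B}), $G$ has either as many such zeros as $F$ or one more. This is the asserted interlacing. \qed

\section{The round robin}

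In match racing, each pair among the $n_b$ boats meets $n_r$ times. We take the matches to be independent and fair. The score of a boat is its number of defeats, so that lower scores are better.

\begin{corollary}\label{rr}
In such a round robin, for all $n_b$, $n_r$ and $n_t$, the number of boats ahead of the virtual boat is a sum of independent coin tosses. So is the number of boats strictly ahead of a real boat, given its score. Both statements remain true given the scores of any further boats.
\end{corollary}

\begin{proof}
Mark the boats whose scores are given, and let the others form the fleet. A boat has fewer than $n_t$ defeats exactly when it has at least $j=n_r(n_b-1)-n_t+1$ wins. Theorem \ref{main} applies, and the marked boats add a constant to the count.
\end{proof}

The moments needed in (\ref{BE}) and (\ref{Bern}) involve only two boats at a time. Consider the virtual boat in a single round, and put
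\be
q=2^{1-n_b}\sum_{k<n_t}\binom{n_b-1}{k},\qquad g=2^{2-n_b}\binom{n_b-2}{n_t-1}.
\ee
Given the outcome of their own match, two boats are ahead of the virtual boat independently. The probability is $q+g/2$ for the winner and $q-g/2$ for the loser. The covariance of the two indicators is thus $-g^2/4$, and
\be
\langle m\rangle=1+n_bq,\qquad(\Delta m)^2=n_b\,q(1-q)-\tfrac14n_b(n_b-1)g^2 .
\ee
If $n_b\to\infty$ and $(2n_t-n_b)/\sqrt{n_b}\to x$, the de Moivre--Laplace theorem gives
\be
\frac{\langle m\rangle}{n_b}\to\cN(x),\qquad
\frac{(\Delta m)^2}{n_b}\to\cN(x)\cN(-x)-\frac{e^{-x^2}}{2\pi}.
\ee
These are the rank curve and the Kollines function found in \cite{DOP} for many races. In match racing they appear after a single round. The bounds (\ref{BE}) and (\ref{Bern}) control the fluctuations at every finite size.

\section{Any number of races with the worst ranks dropped}

We return to races involving all the boats, whose results are independent uniform permutations. Fix $1\le j\le n_r$. Each boat drops its $n_r-j$ worst ranks, and its score is the worst remaining one, that is, its $j$-th best rank. For $n_r=2$ and $j=1$ this is the variant solved in \cite{DOP}. For $n_r=2j-1$ it is scoring by the median rank.

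\begin{corollary}\label{median}
With this scoring rule, for all $n_b$, $n_r$, $j$ and $1\le n_t\le n_b+1$, the number of boats ahead of the virtual boat is a sum of independent coin tosses. So is the number of boats strictly ahead of a real boat, given its ranks in the individual races.
\end{corollary}

\begin{proof}
Represent race $k$ by a marked player who plays one fair game against each of $n$ boats and has quota $n-a_k$. Given $\cE$, the boats who beat this player form a uniform subset of size $a_k$, and these subsets are independent. By Theorem \ref{main}, the number of boats lying in at least $j$ of them is a sum of independent coin tosses, whatever the sizes $a_k$.

A boat has a score below $n_t$ exactly when it takes one of the first $n_t-1$ places in at least $j$ races. For the virtual boat, take $n=n_b$ and $a_k=n_t-1$. For a real boat with score $n_t$, take $n=n_b-1$, and let $a_k$ be the number of these places which it leaves free in race $k$.
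\end{proof}

The first paragraph of the proof extends the theorem of \cite{VM} from points covered at least once to points covered at least $j$ times.

\section{The sum of the ranks for many races}

Finally, let the score be the sum of the ranks in $n_r$ independent uniform races. The pairwise comparisons within a race are not independent games, so a separate argument is needed.

\begin{theorem}\label{sum}
For every $n_b$ there is an integer $r_0(n_b)$ with the following property. If $n_r\ge r_0(n_b)$, then for every $n_t$ the number of boats whose sum of ranks is below $n_t$ is a sum of independent coin tosses.
\end{theorem}

The case of one boat is trivial. We write $n=n_b\ge2$ and $r=n_r$, and let $S_i$ be the score of boat $i$ minus $r(n+1)/2$.

\subsection{The gaussian limit}

Let $Z_1,\dots,Z_n$ be independent standard normal variables with average $\bar Z$, and put $W_i=Z_i-\bar Z$. As in \cite{DOP}, the Central Limit Theorem shows that the vector with entries $S_i/\sqrt{rn(n+1)/12}$ converges in law to $(W_i)$. Define
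\be
\Gamma_n(s,w)=\Big\langle\prod_{i=1}^n\big(w-\one[W_i<s/n]\big)\Big\rangle .
\ee
In particular $\Gamma_1(s,w)=w-\one[s>0]$.

\begin{lemma}\label{gauss}
For $n\ge2$ and every real $s$, the polynomial $w\mapsto\Gamma_n(s,w)$ has $n$ distinct real zeros.
\end{lemma}

\begin{proof}
We first fix $w\in(0,1)$ and count zeros in $s$, by the classical sign-change method of \cite{K}. Since $\bar Z$ is independent of the $W_i$,
\be
\sqrt{\frac n{2\pi}}\int_{-\infty}^{\infty}\Gamma_n(nx,w)\,e^{-n(u-x)^2/2}\,dx=\big(w-\cN(u)\big)^n .
\ee
The right side has a zero of order $n$ at $u=\cN^{-1}(w)$. Differentiating there shows that $\Gamma_n(nx,w)$ is orthogonal, with a positive weight, to all polynomials in $x$ of degree less than $n$. It therefore changes sign at least $n$ times.

Given $W_n=y$, the variables $W_i+y/(n-1)$, $i<n$, are the residuals of a gaussian sample of size $n-1$. Denoting by $f_n>0$ the density of $W_n$, we obtain
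\be\label{rolle}
\Gamma_n(s,w)=w^n-\int_{-\infty}^sf_n(s'/n)\,\Gamma_{n-1}(s',w)\,ds' .
\ee
The function $\Gamma_1$ changes sign only at $s_{1,1}=0$. Suppose that $\Gamma_{n-1}$ changes sign at $n-1$ points $s_{n-1,k}$ and is nonzero elsewhere. By (\ref{rolle}), $\Gamma_n$ is strictly monotone on each of the $n$ intervals which they determine. Having at least $n$ sign changes, it has exactly one zero inside each interval and no others. By induction, its zeros satisfy
\be\label{inter}
s_{n,1}<s_{n-1,1}<s_{n,2}<\dots<s_{n-1,n-1}<s_{n,n}.
\ee
They depend continuously on $w$, because each is a sign change and their number is constant.

We now fix $s$ and vary $w$. By the symmetry
\be\label{sym}
\Gamma_n(-s,1-w)=(-1)^n\Gamma_n(s,w),\qquad n\ge2,
\ee
we may take $s\le0$. Since $\sum_i W_i=0$, the $W_i$ cannot all be below $s/n$, while exactly $n-1$ of them are with positive probability. Hence $\Gamma_n(s,0)=0$, and $\Gamma_n(s,w)$ has sign $(-1)^{n-1}$ for small $w>0$.

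For small $w>0$, exactly $n-1$ of the points $s_{n,k}$ are below $s$. Indeed, this is true for $n=1$. For larger $n$, induction and (\ref{inter}) show that at least $n-2$ are below $s$. Since $\Gamma_n(-\infty,w)>0$, the sign just found forces the number to be $n-1$.

Suppose that $s<0$. For all $s'\le s$ we have $\Gamma_n(s',1)\ge\Pr(\min_iW_i\ge s/n)>0$. Also $\Gamma_n(s',w)\to\Gamma_n(s',1)$ uniformly in $s'$ as $w\to1$. Thus all the $s_{n,k}$ exceed $s$ when $w$ is close to $1$. Each of $s_{n,1},\dots,s_{n,n-1}$ therefore passes through $s$ at some $w\in(0,1)$, and these values of $w$ are distinct. Together with $w=0$, they give $n$ zeros.

If $s=0$, then (\ref{sym}) shows that $s_{n,2},\dots,s_{n,n}$ are positive for $w$ close to $1$. Thus $s_{n,2},\dots,s_{n,n-1}$ provide $n-2$ distinct zeros in $(0,1)$. The two remaining zeros are $0$ and $1$.
\end{proof}

\subsection{Uniformity in the score}

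Suppose that Theorem \ref{sum} fails for a fixed $n$, along a sequence of scores and of values $r\to\infty$. Write $N=\#\{i:S_i\le-t\}$, choosing $t$ so that no $S_i$ can equal $-t$. Reversing all the races shows that changing $t$ into $-t$ changes the law of $N$ into that of $n-N$. We may thus assume $t\ge0$. Passing to a subsequence, we may also assume that $t/\sqrt r$ has a limit in $[0,\infty]$.

If the limit is finite, the monic polynomials $\langle\prod_i(w-\one[S_i\le-t])\rangle$ converge to $\Gamma_n(s,w)$ for some $s$. By Lemma \ref{gauss} they eventually have $n$ real zeros, a contradiction.

Suppose then that $t/\sqrt r\to\infty$. Put $q_k=\Pr(S_1,\dots,S_k\le-t)$, so that $1=q_0\ge q_1\ge\dots\ge q_n=0$ and
\be
\langle z^N\rangle=\sum_k\binom nkq_k(z-1)^k .
\ee
By Hutchinson's theorem \cite{H}, a polynomial with positive coefficients $a_k$ satisfying $a_k^2\ge4a_{k-1}a_{k+1}$ is real-rooted. Binomial coefficients are log-concave, so it suffices to prove that eventually
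\be\label{hutch}
q_k^2\ge4\,q_{k-1}q_{k+1},\qquad1\le k\le n-2 .
\ee
We may suppose that $q_{k+1}>0$. The $k+1$ best ranks of a race average $(k+2)/2$, so this forces $t/r\le(n-k-1)/2$.

Let $y_1,\dots,y_n$ be the centered ranks in one race, and set
\be
E_l(\lambda)=\big\langle e^{-\lambda(y_1+\dots+y_l)}\big\rangle .
\ee
On $\lambda\ge0$, the function $(\ln E_k)'/k$ has positive derivative and increases from $0$ to $(n-k)/2$. Choose $\lambda$ where it equals $t/r$. Then $\lambda$ stays in a bounded interval, on which it is at least a constant multiple of $t/r$. Hence $\mu=\lambda\sqrt r\to\infty$. Below, $C_1$ and $C_2$ are positive constants depending only on $n$.

The $E_l$ are the elementary symmetric means of $n$ positive numbers, which are distinct for $\lambda>0$. Newton's inequality gives $E_{k-1}E_{k+1}<E_k^2$. Moreover $\ln E_l=l(n-l)(n+1)\lambda^2/24+O(\lambda^3)$ near zero. It follows that $E_{k-1}E_{k+1}\le e^{-C_1\lambda^2}E_k^2$ on our bounded interval. Markov's inequality gives $q_l\le E_l^re^{-\lambda lt}$. With $U=E_k^re^{-\lambda kt}$, we conclude that
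\be\label{upper}
q_{k-1}q_{k+1}\le U^2e^{-C_1\mu^2}.
\ee

To bound $q_k$ from below, reweight each race by $e^{-\lambda(y_1+\dots+y_k)}/E_k$. Under the new law, each of $S_1,\dots,S_k$ has mean $-t$. No nontrivial linear combination of $y_1,\dots,y_k$ is constant, as one sees by exchanging boat $i\le k$ with boat $n$. Their covariance matrix is therefore nonsingular, uniformly on our interval of $\lambda$. By the Central Limit Theorem for triangular arrays of bounded vectors, the event
\be
-t-\sqrt r\le S_i\le-t,\qquad i=1,\dots,k,
\ee
has new probability at least $C_2$ for large $r$. On this event, the density of the original law with respect to the new one is at least $Ue^{-k\mu}$. Thus
\be\label{lower}
q_k\ge C_2\,Ue^{-k\mu}.
\ee
Since $\mu\to\infty$, the bounds (\ref{upper}) and (\ref{lower}) imply (\ref{hutch}). This contradiction proves Theorem \ref{sum}. \qed

\section{Conclusions}

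In a symmetric tournament of independent games, the number of boats reaching a given score is distributed exactly as a sum of independent coin tosses. This holds at every size, and it survives conditioning on the scores of other participants. For round robins and for scoring by the $j$-th best rank, it reduces gaussian approximation and tail estimates for the final rank to a computation with two boats.

Theorem \ref{main} also has applications outside sport. It counts the vertices of degree at least $j$ on one side of a uniform bipartite graph whose degrees on the other side are prescribed. With a single marked player, it counts the terms exceeding a given level in a sample of independent identically distributed Bernoulli sums, conditioned on their total.

For the sum of the ranks our result is less complete. The property is known for two races, and we have proved it for $n_r\ge r_0(n_b)$, without an estimate of $r_0$. We conjecture that it holds for all $n_b$ and $n_r$, but we have not proved this even for three races. It would also be interesting to know which assumptions on unequal worths can replace symmetry, since the example of Section 2 shows that some restriction is necessary.

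\end{document}
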